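\documentclass[11pt]{article}
\usepackage{a4wide}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theo}{Theorem}[section]
\newtheorem{defi}[theo]{Definition}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{coro}[theo]{Corollary}
\newtheorem{lemma}[theo]{Lemma}

\DeclareMathOperator{\Ker}{Ker}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\E}{\mathcal{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Esp}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\e}{\varepsilon}
\newcommand{\jj}{\mathbf{j}}

\title{An Asymptotically Exact Bound on the Rate of Low Density Stabilizer Codes for the Quantum Erasure Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that qubit stabilizer codes with generators of weight at most $m$ can be reliable on the quantum erasure channel of probability $0<p<1/2$ only at rates
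$$R\le 1-\frac{2p}{1-(1-p)^m+p^m}.$$
For every $m\ge2$ this is strictly stronger than the bound of Delfosse and Z\'emor.

We then determine the accuracy of the new bound for fixed $p$ and large $m$. The best rate achievable under optimal decoding lies below it by at least $c\,m(1-p)^{2m}$ and at most $m^C(1-p)^{2m}$, where $c,C>0$ depend on $p$. In particular the smallest possible gap to capacity is $(2p+o(1))(1-p)^m$ as $m\to\infty$. The codes that attain it are CSS codes, obtained from hypergraph products by a random interleaver and short circulant blocks.
\end{abstract}

\section{Introduction}

Sparse parity checks have a price in rate. Classical LDPC codes of bounded check weight stay away from capacity \cite{Ga63,BKLM02}. On the erasure channel of probability $p$, checks of weight at most $m$ force $R\le1-p/(1-(1-p)^m)$, because a check that sees no erasure is wasted \cite{RU08}. The subject of this paper is the corresponding price for quantum codes.

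The quantum erasure channel has capacity $1-2p$ for $p<1/2$ \cite{BDS97}. Write $q=1-p$, and let $R_m(p)$ be the supremum of the rates achievable on this channel by qubit stabilizer codes with generators of weight at most $m$. Delfosse and Z\'emor \cite{DZ13} proved that $R_m(p)$ is below capacity. Their bound can be written
\begin{equation}\label{eq:DZ}
R_m(p)\le1-\frac{2p}{1-(q-p)q^{m-1}}.
\end{equation}

Later progress has mostly concerned constructions. Lloyd, Shor and Thompson \cite{LST17} approached capacity, for $p>0.33$, with weights polylogarithmic in the length. Mittal, Srivastava, Tulsiani and Wootters \cite{MSTW26}, and Pfister, Sprumont and Z\'emor \cite{PSZ26}, obtained weights that depend only on $p$ and the gap to capacity. Thus $R_m(p)\to1-2p$, but these works do not give the exponential convergence that \eqref{eq:DZ} allows. On the converse side, area theorems give another proof of $R\le1-2p$ for stabilizer codes \cite{MGP26}, and \cite{WHHLL26,WLLKG26} bound the rate in terms of weight and minimum distance. We know of no earlier improvement of \eqref{eq:DZ} for general stabilizer codes at fixed $p$ and large $m$.

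We replace \eqref{eq:DZ}, for all $m$ and all $0<p<1/2$, by
\begin{equation}\label{eq:new}
R_m(p)\le R^*_m(p):=1-\frac{2p}{1-q^m+p^m}.
\end{equation}
Since $q^m-p^m=(q-p)(q^{m-1}+pq^{m-2}+\dots+p^{m-1})$, the old bound retains the first of these $m$ terms and the new one retains them all. We also show that little more can be gained. For fixed $p$ and all large $m$,
\begin{equation}\label{eq:main}
c\,m\,q^{2m}\le R^*_m(p)-R_m(p)\le m^Cq^{2m},
\end{equation}
with $c,C>0$ depending only on $p$. The optimal gap to capacity is therefore asymptotic to $2p\,q^m$, and \eqref{eq:new} gives it with an exponentially small relative error.

The proof of \eqref{eq:new} starts from the dimension count of \cite{DZ13}. In place of their concavity argument, we follow a basis of the stabilizer group while positions are punctured one at a time. The construction combines an outer LDPC code with short inner maps of rate one. This architecture descends from Thommesen's concatenated codes \cite{Th83} and is used for quantum LDPC codes in \cite{MSTW26}. Our outer codes are the hypergraph products of Tillich and Z\'emor \cite{TZ14}, and we average over a uniform interleaver as in the analysis of serial concatenation \cite{PS03}. The main difficulty is precision. Losing one unit of generator weight changes the gap by a constant factor, and the errors in our counting exponents have to be far smaller than $q^m$.

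Section~\ref{sec:background} sets up notation and recalls known tools. Section~\ref{sec:upper} proves \eqref{eq:new} (Theorem~\ref{theo:upper}) and the left inequality of \eqref{eq:main} (Theorem~\ref{theo:second}). The codes are defined in Section~\ref{sec:codes} and analysed in Section~\ref{sec:achievable}, where Theorem~\ref{theo:achievable} gives the right inequality. Section~\ref{sec:threshold} contains numerical consequences for thresholds. The properties of the component codes are proved in three appendices.

\section{Background}\label{sec:background}

\subsection{Notation}

Throughout, $0<p<1/2$ and $q=1-p$. We write $\log$ for the binary logarithm, $h$ for the binary entropy function and $|x|$ for the weight of $x$. A \emph{random set of density} $\zeta$ contains each position independently with probability $\zeta$. If $L$ is a linear code and $T$ a set of positions, $L_T$ is the subcode of words supported in $T$. We shall use the standard fact that a graph of maximum degree $D$ has at most $(eD)^{s-1}$ connected sets of $s$ vertices through a given vertex.

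\subsection{Stabilizer codes and erasures}

Up to phases, the stabilizer group of an $[[n,k]]$ code is a subspace $S\subset(\F^2)^n$ of dimension $r=n-k$, contained in its symplectic dual $N(S)$. Positions and weights refer to qubits. The channel erases a random set $\E$ of density $p$ and applies a uniform Pauli error supported in $\E$.

The erasure is \emph{correctable} if $N(S)_\E=S_\E$. In that case the error is recovered modulo $S$ by solving a linear system. Otherwise at least two cosets of $S$ are equally likely and decoding fails with probability at least $1/2$. Let $P_{nc}$ be the probability that $\E$ is not correctable.

\begin{defi}
$R_m(p)$ is the supremum of $\lim k/n$ over all sequences of stabilizer codes with $n\to\infty$ and $P_{nc}\to0$ whose stabilizer groups are generated by elements of weight at most $m$.
\end{defi}

The syndrome map on errors supported in $\E$ has rank $r-\dim S_{\bar\E}$. Hence, as in \cite{DZ13},
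$$\dim N(S)_\E-\dim S_\E=2|\E|-r+\dim S_{\bar\E}-\dim S_\E.$$
The left side is at most $2k$ and vanishes when $\E$ is correctable. Taking expectations,
\begin{equation}\label{eq:count}
2kP_{nc}\ge2pn-r+\Delta,\qquad\text{where }\Delta=\Esp\dim S_{\bar\E}-\Esp\dim S_\E.
\end{equation}

\subsection{CSS codes}

A CSS code is given by binary matrices $H_X,H_Z$ with $H_XH_Z^\top=0$, whose rows are the generators. An erasure is correctable if and only if it supports no vector of $\Ker H_X$ outside the row space of $H_Z$, and no vector of $\Ker H_Z$ outside the row space of $H_X$.

\subsection{Counting words by type}

Suppose that the positions of $\F^n$ are divided into two \emph{classes} of sizes $n_1,n_2$. The \emph{type} of a vector is the pair $\ell=(\ell_1,\ell_2)$ of its weights in the two classes. Put $\theta_i=\ell_i/n_i$ and $h_i=h(\theta_i)$. The number of vectors of type $\ell$ is
$$\Gamma_\ell=\binom{n_1}{\ell_1}\binom{n_2}{\ell_2}\ge\frac{2^{n_1h_1+n_2h_2}}{(n+1)^2},$$
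and $|L|_\ell$ denotes the number of them in a set $L$. If $\Pi$ is a uniform permutation preserving each class, then for any two sets $L,L'$,
\begin{equation}\label{eq:interleaver}
\Esp\,|L\cap\Pi^{-1}L'|_\ell=|L|_\ell\,|L'|_\ell/\Gamma_\ell.
\end{equation}

Write $Z_L(z)=\sum_{x\in L}z^{|x|}$. The first part of the next lemma is a form of the MacWilliams identity. The second is Samorodnitsky's inequality \cite{Sa20}, in the sharp form of \cite{HSS21}. We include the short proofs.

\begin{lemma}\label{lemma:tools}
Let $L$ be a binary linear code and $0\le z\le1$.
\begin{itemize}
\item[(i)] If $|1-2\theta_i|\le z$ for $i=1,2$, then $|L|_\ell\le2^{n_1h_1+n_2h_2}Z_{L^\perp}(z)/|L^\perp|$.
\item[(ii)] If $T$ is a random set of density at least $\log(1+z)$, then $\log Z_L(z)\le\Esp\dim L_T$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Let $x$ have independent coordinates, of mean $\theta_i$ in class $i$. Then $\Prob(x\in L)\ge|L|_\ell2^{-n_1h_1-n_2h_2}$, while $\Prob(x\in L)=|L^\perp|^{-1}\sum_{y\in L^\perp}\Esp(-1)^{x\cdot y}\le Z_{L^\perp}(z)/|L^\perp|$.

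(ii) Give each position its own variable $z_i\in[0,1]$, and write the enumerator as $Z_0+z_1Z_1$. The function $x\mapsto\prod_{i>1}z_i^{x_i}$ has a non-negative Fourier transform, so its sum over a coset is at most its sum over the subspace. Thus $t=Z_1/Z_0\in[0,1]$. For $\lambda=\log(1+z_1)$ we have $1+z_1t\le(1+t)^\lambda$, since the right side is concave and equality holds at $t=0,1$. So the expected logarithm of the enumerator does not decrease when $z_1$ is replaced by a Bernoulli variable of mean $\lambda$. Repeat this for every position.
\end{proof}

\section{Upper bounds on achievable rates}\label{sec:upper}

\subsection{A bound for every weight}

\begin{theo}\label{theo:upper}
Let $0<p<1/2$. An $[[n,k]]$ stabilizer code with independent generators of weights $w_1,\dots,w_{n-k}$ satisfies
$$2kP_{nc}\ge2pn-\sum_j\big(1-q^{w_j}+p^{w_j}\big).$$
Consequently $R_m(p)\le R^*_m(p)$ for every $m\ge1$.
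\end{theo}

\begin{proof}
The first claim is \eqref{eq:count} combined with Lemma~\ref{lemma:puncture} below. The sequence $q^w-p^w$ is non-increasing for $w\ge1$, because
$$(q^w-p^w)-(q^{w+1}-p^{w+1})=pq(q^{w-1}-p^{w-1})\ge0.$$
Any generating set contains a basis. Dividing by $n$ and passing to the limit therefore gives $(1-R)(1-q^m+p^m)\ge2p$ for every achievable rate $R$.
\end{proof}

\begin{lemma}\label{lemma:puncture}
If a subspace $S\subset(\F^2)^n$ has a basis with weights $w_1,\dots,w_r$, then
$$\Delta\ge\sum_j(q^{w_j}-p^{w_j}).$$
\end{lemma}

\begin{proof}
Let $P$ be a random set of density $p$. Let $Q$ contain each position outside $P$ independently with probability $\kappa=(q-p)/q$. Since $p+q\kappa=q$, the set $P\cup Q$ has density $q$. Let $S^P$ be the code obtained from $S$ by deleting the positions of $P$. Deletion maps $S_{P\cup Q}$ onto $(S^P)_Q$ with kernel $S_P$, so
$$\Delta=\Esp\dim(S^P)_Q.$$

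We reveal $P$ one position at a time. A revealed position is deleted if it lies in $P$, and is called \emph{kept} otherwise. We maintain a basis of the current code, starting with the given one. A basis vector whose support has $u$ kept positions and $v$ unrevealed positions receives the score
$$\psi(u,v)=\begin{cases}q^v-p^v&\text{if }u=0,\\ \kappa^uq^v&\text{if }u\ge1.\end{cases}$$
For $v\ge1$ we have
\begin{equation}\label{eq:score}
\psi(u,v)=p\,\psi(u,v-1)+q\,\psi(u+1,v-1)\qquad\text{and}\qquad\psi(u,v)\le q-p.
\end{equation}

Let $L$ be the current code, $i$ the next position, and $t=\dim L_{\{i\}}$. The basis vectors that vanish at $i$ are independent modulo $L_{\{i\}}$. Complete them, using other basis vectors, to a set $\mathcal B$ that is a basis modulo $L_{\{i\}}$. Exactly $t$ vectors are left out. Each of them has $i$ in its support, so their total score is at most $t(q-p)$.

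If $i\in P$, take as new basis the set $\mathcal B$ with position $i$ deleted. If $i\notin P$, take $\mathcal B$ together with a basis of $L_{\{i\}}$. By \eqref{eq:score} the expected score of each vector of $\mathcal B$ is unchanged. The $t$ added vectors appear with probability $q$ and have score $\kappa$ each, so they contribute $tq\kappa=t(q-p)$ on average. Hence the expected total score does not decrease.

The initial total is $\sum_j(q^{w_j}-p^{w_j})$. At the end we hold a basis of $S^P$, and the score of each of its vectors is the probability, given $P$, that it is supported in $Q$. The expected final total is thus at most $\Esp\dim(S^P)_Q$.
\end{proof}

\subsection{The contribution of overlapping generators}

Products of two generators that share a qubit give a further, much smaller, loss.

\begin{theo}\label{theo:second}
For every $0<p<1/2$ there is $c>0$ such that $R_m(p)\le R^*_m(p)-c\,m\,q^{2m}$ for all large $m$.
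\end{theo}

\begin{proof}
Let $s_1,\dots,s_r$ be a basis of $S$ with weights at most $m$. By Theorem~\ref{theo:upper} we may assume $r\ge pn$. Consider the increasing event that a set $T$ supports an element of $s_j+\langle s_1,\dots,s_{j-1}\rangle$. The number of $j$ for which it occurs is $\dim S_T$. If $x_j$ and $y_j$ are its probabilities at densities $p$ and $q$, then $\Delta=\sum_j(y_j-x_j)$.

We use two known facts. An increasing event with probability $y$ at density $q$ has probability at most $y^\gamma$ at density $q^\gamma$, for $\gamma\ge1$ \cite[Theorem 2.38]{Gr99}. So $x_j\le y_j^\gamma$ with $\gamma=\log p/\log q>1$. Also, $\Esp\dim S_T$ is a convex function of the density \cite[Appendix A]{DZ13} and vanishes at $0$. So $\sum x_j\le\frac pq\sum y_j$, that is, $\sum y_j\le q\Delta/(q-p)$.

Fix $y_*>0$ such that $y-y^\gamma$ has slope at least $1/2$ on $[0,y_*]$. At most $C_1\Delta$ indices have $y_j>y_*$, with $C_1=q/((q-p)y_*)$. For the others, since $y_j\ge q^m$,
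$$y_j-x_j\ge q^m-p^m+\tfrac12(y_j-q^m).$$

Let $e_j$ be the number of positions in the support of $s_j$ at which no earlier generator has the same Pauli letter. Then $\sum e_j\le3n$. We claim that
$$y_j-q^m\ge(m-e_j)pq^{2m-2}.$$
If $|s_j|<m$ the left side is at least $pq^{m-1}$, which suffices for large $m$. If $|s_j|=m$, take any of the $m-e_j$ other positions $i$ of its support, and an earlier generator $s$ that agrees with $s_j$ at $i$. With probability at least $pq^{2m-2}$, the set $T$ omits $i$ and contains the rest of both supports, and then it supports $s_j+s$. These events are disjoint from one another and from the event that $T$ supports $s_j$. The claim follows.

Put $b_j=q^m-p^m+\frac12(m-e_j)pq^{2m-2}$, so that $0\le b_j\le2q^m$ for large $m$. We have shown $\Delta\ge\sum b_j-2q^mC_1\Delta$. Hence
$$\Delta\ge(1-2C_1q^m)\sum_jb_j\ge r(q^m-p^m)+\tfrac12(mr-3n)pq^{2m-2}-4C_1q^{2m}n.$$
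For large $m$ this exceeds $r(q^m-p^m)+c\,m\,q^{2m}n$. By \eqref{eq:count}, achievable rates satisfy $(1-R)(1-q^m+p^m)\ge2p+c\,m\,q^{2m}$.
\end{proof}

\section{A family of CSS codes of generator weight $m$}\label{sec:codes}

From now on $p$ is fixed. We first take $m$ large, and then let $n\to\infty$ with $m$ fixed. Asymptotic notation in $n$ may hide a dependence on $m$, and ``with high probability'' refers to $n\to\infty$.

\subsection{The inner blocks}

Let $B\ge2$ be a power of two, and identify $\F^B$ with the ring $\F[X]/(X^B-1)$. Its units are the elements of odd weight. Multiplication by $g$ is a circulant matrix whose rows and columns have weight $|g|$. Its transpose is multiplication by $\bar g=g(X^{-1})$. If $\jj$ is the all-one vector and $g$ is a unit, then $g\jj=\jj$ and $\jj^2=0$, so
$$(g+\jj)^{-1}=g^{-1}+\jj.$$

\begin{defi}
Given $\delta,\eta>0$, a code $L\subset\F^B$ is \emph{$x$-typical} if all its non-zero words have weight strictly between $\delta B$ and $(1-\delta)B$, and if for every $j$ it has at most $2^{B((h(j/B)-1+x)_++\eta)}$ words of weight $j$.
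\end{defi}

\begin{prop}\label{prop:inner}
There is $0<\delta\le1/20$, depending only on $p$, such that for every $0<\eta\le p$ there is $c_0>0$ with the following property. For every large power of two $B$ there is a unit $g$ such that $|g|$ and $|g^{-1}|$ are within $B^{2/3}$ of $B/2$ and
$$\Prob\big(u\,\F^T\text{ is not $x$-typical}\big)\le2^{-c_0B}$$
for all $u\in\{g^{-1},\,g^{-1}+\jj,\,\bar g,\,\bar g+\jj\}$ and $x\in\{p,q\}$, where $T$ is a random set of density $x$.
\end{prop}

The proof is in Appendix~\ref{app:inner}. We use $g_1=g$ on one class of positions and $g_2=g+\jj$ on the other. Put
$$K_i=|g_i^{-1}|,\qquad K_i'=|g_i|.$$
These numbers are odd and $K_1+K_2=K_1'+K_2'=B$. Hence $\gcd(K_1,K_2)=\gcd(K_1',K_2')=1$, which is what will allow us to reach every large weight $m$.

\subsection{The outer codes}

\begin{prop}\label{prop:outer}
There are $\delta,\nu,\zeta_0\in(0,1/2]$, depending only on $p$, with the following property. Fix $\eta>0$. Let $B=\Theta(\log m)$, let $K_i,K_i'$ be as above, and let $\rho=\rho(m)$ tend to $p$. For every large $m$ there is a sequence of pairs of binary matrices $H,H'$ with $n\to\infty$ columns and $HH'^\top=0$. Each matrix has $(\rho+o(1))n$ rows, full row rank, and row and column weights at most $m$. The positions form two classes whose sizes are multiples of $B$ and at least $\nu n$. With $V=\Ker H$ and $S$ the row space of $H'$:
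\begin{itemize}
\item[(a)] The type $(w_1,w_2)$ of each row of $H$ satisfies $K_1w_1+K_2w_2=m$.
\item[(b)] Every vector of $V\setminus S$ has weight at least $d$, where $d=\Theta(\sqrt n)$.
\item[(c)] For every type, $|V|_\ell\le2^{O(\sqrt n)+2(\ell_1+\ell_2)/\delta}\,\Gamma_\ell^{1/2}$.
\item[(d)] For every type, $\log|V|_\ell\le q(n_1h_1+n_2h_2)-pn_2|h_1-h_2|+\eta n$.
\item[(e)] Let $T$ be a random set of density $\zeta_i\in(0,\zeta_0]$ in class $i$. For a row of type $(w_1,w_2)$ put $\omega=\zeta_1^{w_1}\zeta_2^{w_2}$. Uniformly in $\zeta_1,\zeta_2$,
$$\Esp\dim(V^\perp)_T\le\sum_{\text{rows of }H}\Big(\omega+\frac{48m^4\omega^2}{\min(\zeta_1,\zeta_2)^8}\Big)+o(n).$$
\end{itemize}
The same holds with $H$ and $H'$ exchanged and $K_i$ replaced by $K_i'$.
\end{prop}

These codes are direct sums of three hypergraph products. The proof is in Appendix~\ref{app:outer}.

\subsection{The construction}\label{sec:construction}

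We first fix the constants. Both propositions remain true when $\delta$ is decreased, so we use a common value. Put
$$\theta_0=\nu^42^{-32/\delta},\qquad\tau=\min\big(2^{-1/\delta}/3,\ \zeta_0/7\big).$$

Let $\chi$ be the least concave majorant of $(h-q)_+$ on $[0,1]$. It is continuous, and each point of its graph is a convex combination of two points of the graph of $(h-q)_+$. Now $(h-q)_+\le ph$, with equality only at $0$, $1/2$ and $1$, and $h$ is strictly concave. So $\chi\le ph$, with strict inequality outside these three points. It follows that
$$\Xi(\theta_1,\theta_2)=\sum_{i=1,2}\big(ph(\theta_i)-\chi(\theta_i)\big)+p\,|h(\theta_1)-h(\theta_2)|$$
has a positive minimum $\Xi_0$ on the compact set
$$\Theta=\big\{\theta\in[0,1-\delta/2]^2:\ \max_i\theta_i\ge\theta_0,\ \max_i|\theta_i-1/2|\ge\tau\big\}.$$

Set $\eta=\min(p,\nu\Xi_0/4)$ and take $c_0$ from Proposition~\ref{prop:inner}. All constants so far depend only on $p$. Let $B$ be the least power of two with $2^{1-c_0B}\le m^{-8}$, so that $B=\Theta(\log m)$. Finally set
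\begin{equation}\label{eq:rho}
\e_m=m^5q^{2m-8B},\qquad\rho=\frac{p+2\e_m}{1-q^m+p^m}.
\end{equation}

Take $H,H'$ from Proposition~\ref{prop:outer}. Cut each class into \emph{blocks} of length $B$, and let $G$ be the block diagonal matrix that multiplies each block of class $i$ by $g_i$. Let $\Pi$ be a uniform permutation preserving each class, and $U=G\Pi$. Our code is
$$H_X=HU^{-1},\qquad H_Z=H'U^\top.$$
Clearly $H_XH_Z^\top=0$, and the rate tends to $1-2\rho$. A row of $H_X$ is a sum of $w_1$ vectors of weight $K_1$ and $w_2$ vectors of weight $K_2$, so by (a) its weight is at most $m$. The same is true for $H_Z$. Each qubit belongs to at most $2Bm$ generators.

\section{Achievable rates}\label{sec:achievable}

\begin{theo}\label{theo:achievable}
For every $0<p<1/2$ there is $C$ such that, for all large $m$,
$$R_m(p)\ge R^*_m(p)-m^Cq^{2m}.$$
This is attained by CSS codes in which every qubit belongs to $O(m\log m)$ generators.
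\end{theo}

{\bf Method:}
Put $W_0=G^{-1}\F^\E$ and $W=\Pi^{-1}W_0$. The kernel of $H_X$ is $UV$ and the row space of $H_Z$ is $US$, so the first half of the CSS criterion reads $V\cap W\subset S$. Call a vector \emph{central} if $|\theta_i-1/2|<\tau$ for $i=1,2$. We show that every vector of $(V\cap W)\setminus S$ is central. We then show that $V\cap W$ has fewer central vectors than one coset of $S\cap W$ has elements. Only this second step needs high precision.

\medskip
The code $W_0$ is the direct sum over the blocks $b$ of the codes $W_b=g_i^{-1}\F^{\E\cap b}$, where $i$ is the class of $b$. Their duals are $W_b^\perp=\bar g_i\F^{b\setminus\E}$. Call $b$ \emph{good} if $W_b$ is $p$-typical and $W_b^\perp$ is $q$-typical, and \emph{bad} otherwise. Blocks are bad with probability at most $m^{-8}$, independently of one another and of $\Pi$. With high probability,
\begin{equation}\label{eq:bad}
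\text{the proportion of bad blocks is at most }2m^{-8}.
\end{equation}

\subsection{Vectors of small weight}

The first half of the next proof is a cluster count in the style of Kovalev and Pryadko \cite{KP13}.

\begin{lemma}\label{lemma:small}
With high probability, $(V\cap W)\setminus S$ has no vector of weight at most $\theta_0n$.
\end{lemma}

\begin{proof}
Say that a vector $x$ meets a block if the support of $\Pi x$ does. Join two blocks when some row of $H$ meets both. This graph has degree at most $Bm^2\le m^3$.

Suppose $x$ is a vector as in the statement. Split it according to the connected components of the set of blocks that it meets. Every piece lies in $V\cap W$, and some piece is outside $S$. So we may assume that $x$ meets a connected set of $s$ blocks. By (b), $t=|x|\ge d$ and $s\ge d/B$.

The probability that some connected set of at least $d/B$ blocks is at least half bad is at most
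$$n\sum_{s\ge d/B}(em^3)^s\,2^s\,m^{-4s}=o(1).$$
So we may assume that at least $s/2$ of the blocks met by $x$ are good. Each of them carries weight more than $\delta B$, whence $s\le s_t:=2t/(\delta B)$.

It remains to show that, with high probability, no word of $V$ of weight $t\in[d,\theta_0n]$ meets at most $s_t$ blocks. For $B\ge8/\delta$, the number of vectors supported on at most $s_t$ blocks is at most
$$\Big(\frac{en}{Bs_t}\Big)^{s_t}2^{Bs_t}\le(n/t)^{t/4}\,2^{2t/\delta}.$$
A type of total weight $t$ has $\Gamma_\ell\ge(\nu n/t)^t$. By \eqref{eq:interleaver} and (c), the expected number of such words of this type is at most
$$2^{O(\sqrt n)}\Big(2^{4/\delta}\nu^{-1/2}(t/n)^{1/4}\Big)^t\le2^{O(\sqrt n)}(t/n)^{t/8}\le2^{O(\sqrt n)}(d/n)^{d/8},$$
where we used the definition of $\theta_0$. This is $2^{-\Omega(\sqrt n\log n)}$, and there are at most $(n+1)^2$ types.
\end{proof}

\subsection{Vectors of intermediate weight}

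\begin{lemma}\label{lemma:intermediate}
With high probability, every vector of $V\cap W$ of weight at least $\theta_0n$ is central.
\end{lemma}

\begin{proof}
Fix $\E$ satisfying \eqref{eq:bad}. A word of $W_0$ has weight less than $(1-\delta)B$ on every good block, so it has $\theta_1,\theta_2\le1-\delta/2$ when $m$ is large. We therefore only have to exclude the types with $\theta\in\Theta$.

There are at most $(B+1)^{n/B}$ ways of distributing weight among the blocks. Use typicality on the good blocks, the trivial bound $2^B$ on the bad ones, and the concavity of $\chi$. For large $m$ this gives
$$\log|W_0|_\ell\le n_1\chi(\theta_1)+n_2\chi(\theta_2)+2\eta n.$$
By \eqref{eq:interleaver} and (d), for $\theta\in\Theta$,
$$\Esp\,|V\cap W|_\ell\le(n+1)^2\,2^{3\eta n-\nu n\,\Xi(\theta)}\le(n+1)^2\,2^{-\eta n}.$$
Summing over the types finishes the proof.
\end{proof}

\subsection{Central vectors}

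Let $\Phi$ be the set of positions at which every word of $W$ vanishes. Let $\Lambda$ be the set of positions whose unit vector belongs to $W$. A position of class $i$ vanishes on $W_0$ when the corresponding row of $G^{-1}$ avoids $\E$, which has probability $q^{K_i}$. Its unit vector is in $W_0$ when the corresponding column of $G$ is supported in $\E$, which has probability $p^{K_i'}$.

The blocks are independent, so the sizes of $\Phi$ and $\Lambda$ in each class are within $o(n)$ of their means with high probability. Given its sizes, each of these sets is uniform, because of $\Pi$. Hence:
\begin{itemize}
\item[($*$)] $\Phi$ can be coupled with a random set of density $q^{K_i}$ in class $i$ so that, with high probability, the two differ in $o(n)$ positions. The same holds for $\Lambda$ with densities $p^{K_i'}$.
\end{itemize}

\begin{lemma}\label{lemma:degenerate}
With high probability, $\dim(S\cap W)\ge(\rho p^m-o(1))n$.
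\end{lemma}

\begin{proof}
The rows of $H'$ supported in $\Lambda$ are independent elements of $S\cap W$. By (a) for $H'$, a random set of densities $p^{K_i'}$ supports a given row with probability exactly $p^m$. Changing one position changes the number of supported rows by at most $m$. The bounded differences inequality and ($*$) give the result.
\end{proof}

In the next count we condition on $\Phi$ before averaging over $\Pi$. This prevents the expectation from being dominated by rare outcomes in which too many generators see no erasure.

\begin{lemma}\label{lemma:central}
With high probability, $V\cap W$ has fewer than $2^{(\rho p^m-\e_m/2)n}$ central vectors.
\end{lemma}

\begin{proof}
For $0\le z\le3\tau$ let $F_z(\Phi)=\Esp_T\dim(V^\perp)_{\Phi\cup T}$, where $T$ has density $2z$. Let $n\sigma(z)$ be the expectation of $\dim(V^\perp)_{T'}$ for a random set $T'$ of densities
$$\zeta_i=q^{K_i}+2z.$$
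These densities are at most $\zeta_0$ for large $m$. The function $F_z(\Phi)$ changes by at most $1$ when one position of $\Phi$ changes, and it is $2n$-Lipschitz in $z$. Apply ($*$) and the bounded differences inequality on a grid of values of $z$ of mesh $1/n$. With high probability,
\begin{equation}\label{eq:F}
F_z(\Phi)\le n\sigma(z)+o(n)\qquad\text{for all }z\in[0,3\tau].
\end{equation}
Condition on $\E$ and $\Phi$. We may assume \eqref{eq:bad}, \eqref{eq:F}, that $|\E|=pn+o(n)$, and that $\Phi$ has $q^{K_i}n_i+o(n)$ positions in class $i$.

\medskip
{\bf Removing $\Phi$.}
Delete the positions of $\Phi$ from $V_{\bar\Phi}$ to obtain a code $\tilde V$, and those of $\Pi\Phi$ from $W_0$ to obtain a code $\tilde W$. Note that $\Pi\Phi$ depends only on $\E$. The remaining classes have sizes $\tilde n_i\ge\nu n/2$, and $\Pi$ restricts to a uniform class-preserving bijection between the remaining positions. So \eqref{eq:interleaver} applies to $\tilde V$ and $\tilde W$.

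Fix a central type $\ell$. Put $\tilde h_i=h(\ell_i/\tilde n_i)$ and $z=\max_i|1-2\ell_i/\tilde n_i|$. For large $m$ we have $z\le3\tau$.

The dual of $\tilde V$ is $V^\perp$ punctured on $\Phi$. It has dimension $\dim V^\perp-\dim(V^\perp)_\Phi$, and its subcode supported in $T$ has dimension $\dim(V^\perp)_{\Phi\cup T}-\dim(V^\perp)_\Phi$. Since $\log(1+z)\le2z$, the two parts of Lemma~\ref{lemma:tools} give
\begin{equation}\label{eq:Vtilde}
\log|\tilde V|_\ell\le\sum_i\tilde n_i\tilde h_i-\dim V^\perp+F_z(\Phi).
\end{equation}

The dual of $\tilde W$ has no word of weight one, and its enumerator is a product over the blocks. A good block has dual distance more than $\delta B\ge2$, so none of its positions is deleted. As $z\le2^{-1/\delta}$, its factor is at most $1+2^Bz^{\delta B}\le1+4^{1/\delta}z^2$. The factor of a bad block is at most $(1+z)^B-Bz\le e^{B^2z^2}$. Therefore
$$\ln Z_{\tilde W^\perp}(z)\le\frac nB\big(4^{1/\delta}+2m^{-8}B^2\big)z^2,$$
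and $\log Z_{\tilde W^\perp}(z)\le\nu nz^2/8$ for large $m$. Since $\dim\tilde W=|\E|$, Lemma~\ref{lemma:tools}(i) gives
\begin{equation}\label{eq:Wtilde}
\log|\tilde W|_\ell\le|\E|-\sum_i\tilde n_i(1-\tilde h_i)+\nu nz^2/8\le|\E|-\nu nz^2/8.
\end{equation}
The last step uses $1-h(\theta)\ge(1-2\theta)^2/2$. Combining \eqref{eq:interleaver}, \eqref{eq:F}, \eqref{eq:Vtilde} and \eqref{eq:Wtilde},
\begin{equation}\label{eq:exponent}
\frac1n\log\Esp\big[\,|V\cap W|_\ell\ \big|\ \E,\Phi\big]\le p-\rho+\sigma(z)-\nu z^2/8+o(1).
\end{equation}

\medskip
{\bf Maximizing over $z$.}
We claim that, uniformly for $z\in[0,3\tau]$,
\begin{equation}\label{eq:max}
\sigma(z)-\nu z^2/8\le\rho q^m+\e_m+o(1).
\end{equation}
Put $f=q^B$. Then $f\le q^{K_i}$, and $1/f$ is bounded by a power of $m$.

Suppose $z>f/m$. Rows of $H$ have weight at least $m/B$ by (a). Applying (e) at densities $(\zeta_0,\zeta_0)$ gives $\sigma(z)\le2\zeta_0^{m/B}+o(1)$. For large $m$ we have $2\zeta_0^{m/B}\le\nu f^2/(8m^2)\le\nu z^2/8$, so \eqref{eq:max} holds.

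Suppose $z\le f/m$. By (a), each row has
$$\omega\le q^m(1+2z/f)^m\le q^m(1+7mz/f)\le8q^m.$$
So (e) gives
$$\sigma(z)\le\rho q^m+7mq^mz/f+48\cdot64\,m^4f^{-8}q^{2m}+o(1).$$
Moreover $7mq^mz/f-\nu z^2/8\le98m^2q^{2m}/(\nu f^2)$. The two terms in $q^{2m}$ add up to at most $m^5f^{-8}q^{2m}=\e_m$ for large $m$. This proves \eqref{eq:max}.

By \eqref{eq:rho}, $p-\rho+\rho q^m+\e_m=\rho p^m-\e_m$. Sum the bound \eqref{eq:exponent} over the central types and apply Markov's inequality.
\end{proof}

\subsection{The optimal gap to capacity}

\begin{proof}[Proof of Theorem~\ref{theo:achievable}]
Assume the conclusions of Lemmas \ref{lemma:small}--\ref{lemma:central}, and suppose that $x\in(V\cap W)\setminus S$. The whole coset $x+(S\cap W)$ lies in $(V\cap W)\setminus S$. By Lemmas~\ref{lemma:small} and~\ref{lemma:intermediate} all its elements are central. By Lemma~\ref{lemma:degenerate} there are at least $2^{(\rho p^m-o(1))n}$ of them, which contradicts Lemma~\ref{lemma:central}. So $V\cap W\subset S$ with high probability.

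For the other half of the CSS criterion, exchange $H$ and $H'$ and replace $U$ by $U^{-\top}=G^{-\top}\Pi$. This replaces $g_i$ by $\bar g_i^{-1}$ and exchanges $K_i$ with $K_i'$. The conclusions of Propositions~\ref{prop:inner} and~\ref{prop:outer} are invariant under these changes, so the same proof applies.

Thus the average of $P_{nc}$ over $\Pi$ tends to $0$, and for each length some $\Pi$ does at least as well as the average. The limiting rate is $1-2\rho\ge R_m^*(p)-5\e_m$ for large $m$, and $5\e_m\le m^Cq^{2m}$ because $B=O(\log m)$.
\end{proof}

Theorems~\ref{theo:second} and~\ref{theo:achievable} together give \eqref{eq:main}. Expanding $R^*_m(p)$ yields:

\begin{coro}
For fixed $0<p<1/2$ and $m\to\infty$,
$$1-2p-R_m(p)=2p\,(q^m-p^m)+O(m^Cq^{2m})=(2p+o(1))\,q^m.$$
The same holds if only CSS codes are allowed.
\end{coro}

\section{Erasure thresholds for small weights}\label{sec:threshold}

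Theorem~\ref{theo:upper} involves no asymptotics in $m$. Here are some values of the two upper bounds on the rate, rounded up.
$$
\begin{array}{|c|c|c|c|c|}
\hline
p&m&\text{capacity}&\text{bound \eqref{eq:DZ}}&\text{Theorem \ref{theo:upper}}\\
\hline
0.25&4&0.5&0.367&0.273\\
0.25&6&0.5&0.433&0.392\\
0.25&8&0.5&0.465&0.445\\
0.40&4&0.2&0.164&0.108\\
0.40&6&0.2&0.188&0.165\\
0.40&8&0.2&0.196&0.187\\
\hline
\end{array}
$$

Since $P_{nc}$ increases with $p$, a family of rate $R$ and weight $m$ has erasure threshold at most $p$ whenever $R>R^*_m(p)$. The next table treats the two cases tabulated in \cite{DZ13}. Its fourth column is their refined bound, which applies only to a class of surface codes, the proper $(2,m)$ CSS codes.
$$
\begin{array}{|c|c|c|c|c|}
\hline
m&R&\text{\cite{DZ13}, all codes}&\text{\cite{DZ13}, proper $(2,m)$ codes}&\text{Theorem \ref{theo:upper}, all codes}\\
\hline
8&1/2&0.228&0.215&0.214\\
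5&1/5&0.387&0.381&0.360\\
\hline
\end{array}
$$
In both cases the new general bound is below the refined one. For the surface codes of hyperbolic tilings, a sharper specialized analysis is given in \cite{DZ14}.

\section{Concluding Remarks}

\begin{itemize}
\item The two corrections in $1-q^m+p^m$ have a simple meaning in the construction. A proportion $q^m$ of the generators see no erasure and give no information. A proportion $p^m$ are entirely erased, and each of these identifies pairs of errors that the decoder need not distinguish. When $p>q^2$, that is $p>(3-\sqrt5)/2$, this gain from degeneracy is larger than the error in \eqref{eq:main}, so it is visible in the optimal rate.

\item The polynomial factor in \eqref{eq:main} is not determined. The codes of Theorem~\ref{theo:achievable} are not explicit, and we decode them by Gaussian elimination.

\item Our estimates in \eqref{eq:main} are not uniform in $p$. For fixed $m$ and $p\to0$, $R^*_m(p)$ tends to $1-2/m$, while codes of distance at least four satisfy $R<1-3/m$ for $m\ge4$ \cite{WHHLL26}. The range where $p$ is of order $1/m$ needs other methods.
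\end{itemize}

\appendix

\section{Random circulants}\label{app:inner}

The argument follows the usual analysis of random double circulant and quasi-cyclic codes \cite{BM06,GZ08}. It is short here because the ring has only $B+1$ ideals.

\begin{proof}[Proof of Proposition~\ref{prop:inner}]
Since $X^B-1=(1+X)^B$, the ideals form a chain $\I_0\subset\dots\subset\I_B$ with $\dim\I_k=k$. If $u$ is a uniform unit and $v\in\I_k\setminus\I_{k-1}$, then $uv$ is uniform among the $2^{k-1}$ elements of $\I_k\setminus\I_{k-1}$.

Each $\I_k$ is a cyclic code, so any $k$ cyclically consecutive positions form an information set. Averaging over these sets shows that non-zero words have weight at least $B/k$, and that $\dim(\I_k)_T\le k|T|/B$ for every $T$. Also, a shift-invariant subset of $\I_k$ of average weight $\theta B$ has at most $2^{kh(\theta)}$ elements. Indeed a uniform element of it is determined by $k$ coordinates, each of entropy $h(\theta)$.

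Choose $\delta\le1/20$ with $h(\delta)\le p/4$. Call a word \emph{extreme} if its weight is at most $\delta B$ or at least $(1-\delta)B$. For $v\in\I_k\setminus\I_{k-1}$, the word $uv$ is extreme with probability at most $4\cdot2^{k(h(\delta)-1)}$. Call $u$ \emph{exceptional} if it maps a non-zero word of weight at most $\delta B$ to an extreme word. This has probability at most
$$\sum_{k\ge1/\delta}4\cdot2^{k(2h(\delta)-1)}\le4\sum_{k\ge20}2^{-k/2}<\frac1{50}.$$

Let $T$ have density $x\in\{p,q\}$, and put $k_0=\lfloor\frac12\delta B\log(1/q)\rfloor$. The probability that $T$ supports a word of $\I_{k_0}$ of weight more than $\delta B$ is at most $2^{k_0}q^{\delta B}\le q^{\delta B/2}$. The probability that $|T|>(x+\eta/2)B$ is also exponentially small in $B$. Fix a set $T$ avoiding both events.

If $u$ is not exceptional, it maps no non-zero word of $(\I_{k_0})_T$ to an extreme word. The expected number of words of $\F^T\setminus\I_{k_0}$ with an extreme image is at most
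$$4\sum_{k>k_0}2^{k(x+\eta/2+h(\delta)-1)}\le4\sum_{k>k_0}2^{-kp/4}.$$
For $j\ge1$, the expected number of words of weight $j$ in $u\F^T$ is at most
$$2\sum_{k=1}^B2^{k(x+\eta/2+h(j/B)-1)}\le2B\cdot2^{B((h(j/B)-1+x)_++\eta/2)}.$$
By Markov's inequality there is $c_0>0$ such that, for large $B$, the event that $u$ is not exceptional and $u\F^T$ is not $x$-typical has probability at most $2^{-2c_0B}$ over $(u,T)$. By Markov's inequality again, all but a proportion $1/50+2\cdot2^{-c_0B}$ of the units satisfy the required bound for both values of $x$.

Now take $g$ uniform. Each of the four units in the statement is uniform. So are $g$ and $g^{-1}$, whose weights are within $B^{2/3}$ of $B/2$ with probability tending to $1$. A union bound completes the proof.
\end{proof}

\section{Random biregular matrices}\label{app:regular}

The estimates below are classical in kind \cite{Ga63,RU08}. We prove them because we need constants that do not depend on the degrees.

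\begin{lemma}\label{lemma:regular}
Let $0<\mu_-<\mu_+<1$. There are $\delta,\zeta_0\in(0,1/2]$ and a sequence $\eta_w\to0$ with the following property. Let $w$ be large and let $a$ be odd, with $\mu=a/w\in[\mu_-,\mu_+]$. For every large multiple $N$ of $w$ and $M=\mu N$, there is a binary $M\times N$ matrix $A$ with row weight $w$ and column weight $a$ such that:
\begin{itemize}
\item[(i)] $|A^\top y|\ge(w-4)|y|$ if $|y|\le M/w^5$, and $|Ax|\ge(a-4)|x|$ if $|x|\le N/w^5$;
\item[(ii)] $\Ker A$ has minimum distance at least $\delta N$;
\item[(iii)] $\sum_{|y|>M/w^5}\zeta_0^{|A^\top y|}\le2^{-\Omega(N)}$, and $A$ has full row rank;
\item[(iv)] $\Esp\dim(\Ker A)_T\le\eta_wN$ for a uniform set $T$ of $M$ columns.
\end{itemize}
\end{lemma}

\begin{proof}
Match the $wM$ sockets of the rows uniformly with the $aN$ sockets of the columns. For fixed degrees, the probability of having no multiple edge stays bounded away from zero \cite{Mc84}. It is thus enough to prove each property with probability tending to $1$.

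(i) Expose one by one the $wj$ edges leaving a set of $j\le M/w^5$ rows. Each reaches a column already reached with probability at most $2aj/M$. If this happens fewer than $2j$ times, at least $(w-4)j$ columns are reached exactly once. The probability that some set of $j$ rows fails is at most
$$\binom Mj\binom{wj}{2j}\Big(\frac{2aj}M\Big)^{2j}\le\Big(\frac{e^3w^4j}M\Big)^j.$$
The base is at most $1/2$ for large $w$, and tends to $0$ for each fixed $j$, so the sum over $j$ tends to $0$. Columns are treated in the same way.

For the other parts put $\pi_w(\theta)=(1-(1-2\theta)^w)/2$. For $\theta\le1/2$ we have $\pi_w(\theta)\ge\frac13\min(w\theta,1)$. A vector of relative weight $\theta$ on one side induces a uniform vector of relative weight $\theta$ on the sockets of the other side. The latter is a Bernoulli vector conditioned on an event of probability at least $1/(aN+1)$. So, for $|x|=\theta N$ and $|y|=\theta M$,
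\begin{align}
\Prob(Ax=0)&\le(aN+1)\big(1-\pi_w(\theta)\big)^M,\label{eq:ker}\\
\Esp\,\zeta_0^{|A^\top y|}&\le(aN+1)\big(1-(1-\zeta_0)\pi_a(\theta)\big)^N.\label{eq:im}
\end{align}

(ii), (iii) Choose $\delta\le1/2$ with $h(\delta)\le\mu_-/12$, and $\zeta_0\le1/2$ with $\mu_++\log\frac{1+\zeta_0}2<0$. For $w^{-5}\le\theta\le\delta$ we have $h(\theta)\le\theta\log(ew^5)$. Hence, for large $w$,
$$h(\theta)\le\frac{\mu_-}{12}\min(w\theta,1)$$
in this range. Both \eqref{eq:ker} and \eqref{eq:im} are at most $(aN+1)2^{-N\frac{\mu_-}6\min(w\theta,1)}$ there. Their sums over all vectors in this range are therefore exponentially small. With (i), this proves (ii).

As $a$ is odd, $\pi_a$ is increasing on $[0,1]$. For $\theta\ge\delta$ we get $\pi_a(\theta)\ge\pi_a(\delta)$, which tends to $1/2$ as $w\to\infty$. By the choice of $\zeta_0$, the sum of \eqref{eq:im} over these at most $2^{\mu_+N}$ vectors is exponentially small too. Markov's inequality gives the bound in (iii). A non-zero $y$ with $A^\top y=0$ would contradict this bound or (i).

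(iv) By \eqref{eq:ker}, the average of $|(\Ker A)_T|$ over $A$ and $T$ is at most a polynomial in $N$ times
$$\max_{\theta\le\mu}2^{M(h(\theta/\mu)+\log(1-\pi_w(\theta)))}.$$
The coefficient of $M$ is at most $h(w^{-1/2}/\mu_-)$ for $\theta\le w^{-1/2}$. It is at most $\log(1+|1-2\theta|^w)$ for $w^{-1/2}\le\theta\le\mu_+$. Both bounds tend to $0$ uniformly as $w\to\infty$. Apply Markov's inequality in $A$ and Jensen's inequality in $T$.
\end{proof}

\section{Hypergraph products}\label{app:outer}

This appendix proves Proposition~\ref{prop:outer}. Let $\mu_0\in(0,1)$ solve $\mu_0=p(1+\mu_0^2)$, and put $\nu=\mu_0^2/4$. Take $\delta$ and $\zeta_0$ from Lemma~\ref{lemma:regular} with $\mu_-=\mu_0/2$ and $\mu_+=(1+\mu_0)/2$.

\medskip
{\bf One product.}
Let $A$ and $A'$ be matrices from Lemma~\ref{lemma:regular}, with parameters $(a,w,\mu,M)$ and $(a',w',\mu',M')$ and the same $N$. In the hypergraph product \cite{TZ14}, a vector is a pair of matrices $(u,v)\in\F^{N\times N}\times\F^{M\times M'}$. The entries of $u$ form class 1 and those of $v$ form class 2. Define
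$$H(u,v)=Au+vA'\in\F^{M\times N},\qquad H'^\top y=(yA',Ay)\quad\text{for }y\in\F^{N\times M'}.$$
Then $HH'^\top=0$, and both matrices have full row rank. Rows of $H$ have type $(w,a')$ and rows of $H'$ have type $(w',a)$. Column weights are among $a,w,a',w'$. The numbers of rows per position are
\begin{equation}\label{eq:map}
\Big(\frac\mu{1+\mu\mu'},\ \frac{\mu'}{1+\mu\mu'}\Big).
\end{equation}
Transposing $u$ and $v$ and exchanging $A$ with $A'$ exchanges $H$ with $H'$. So it suffices to prove (b)--(e) as stated.

\medskip
{\bf Degrees, rates and property (a).}
Fix a target $(\mu,\mu')$ near $(\mu_0,\mu_0)$. The real numbers
$$\hat w=\frac{2m}B\cdot\frac{1-\mu'}{1-\mu\mu'},\qquad\hat w'=\frac{2m}B\cdot\frac{1-\mu}{1-\mu\mu'}$$
satisfy $\hat w+\mu'\hat w'=\hat w'+\mu\hat w=2m/B$. As $K_1$ is odd and prime to $K_2$, there is an odd integer $a'$ within $2B$ of $\mu'\hat w'$ such that $w=(m-K_2a')/K_1$ is an integer. Likewise there is an odd $a$ within $2B$ of $\mu\hat w$ such that $w'=(m-K_2'a)/K_1'$ is an integer. This gives (a) for $H$ and $H'$.

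Since $K_i/B$ and $K_i'/B$ tend to $1/2$, we have $a/w\to\mu$ and $a'/w'\to\mu'$ as $m\to\infty$. All four degrees are $\Theta(m/\log m)$.

The map \eqref{eq:map} sends $(\mu_0,\mu_0)$ to $(p,p)$, and its Jacobian $(1-\mu^2\mu'^2)/(1+\mu\mu')^4$ is non-zero. So we can fix three targets, as close to $(\mu_0,\mu_0)$ as we wish in terms of $p$ and $\eta$, whose images form a triangle with $(p,p)$ in its interior. For large $m$, the point $(\rho,\rho)$ is interior to the triangle given by the actual ratios.

Take the direct sum of the three products. Let their values of $N$ be multiples of the respective numbers $Bww'$, and let them grow so that the lengths are asymptotically proportional to the barycentric coordinates of $(\rho,\rho)$. Each $N$ is $\Theta(\sqrt n)$. The row counts, weights and class sizes are then as stated in the proposition.

\medskip
{\bf Property (b).}
This is the distance bound of \cite{TZ14}. In one summand, let $Au=vA'$. If $u=yA'$ for some $y$, then $(Ay+v)A'=0$, so $v=Ay$ and $(u,v)\in S$. Otherwise $ux\ne0$ for some $x\in\Ker A'$. Since $Aux=vA'x=0$, the matrix $u$ has at least $\delta N$ non-zero rows.

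\medskip
{\bf Property (c).}
On $V$, the part $u$ determines $v$, because $A'$ has full row rank. So $|V|_\ell\le\binom{n_1}{\ell_1}$. Conversely, $v$ confines each column of $u$ to a coset of $\Ker A$, and a coset contains at most one vector of weight less than $\delta N/2$. Over the three summands there are $2^{O(\sqrt n)}$ choices for the set of heavier columns, and these columns have total length at most $2\ell_1/\delta$. So $|V|_\ell\le\binom{n_2}{\ell_2}2^{O(\sqrt n)+2\ell_1/\delta}$. Take the geometric mean of the two bounds.

\medskip
{\bf Property (d).}
We use an entropy argument of Shearer's type. Let $x$ be uniform among the words of $V$ of type $\ell$. For any set $J$ of positions, the coordinates outside $J$ determine $x$ up to $V_J$. So for a random $J$ independent of $x$,
\begin{equation}\label{eq:shearer}
\log|V|_\ell\le\Esp\dim V_J+\sum_j\Prob(j\notin J)\,h(\Prob(x_j=1)).
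\end{equation}
By concavity, the entropies over class $i$ add up to at most $n_ih_i$.

In each summand take uniform subsets $T,T'$ of $\{1,\dots,N\}$ of sizes $M,M'$. We make two choices of $J$.
\begin{itemize}
\item Let $J$ consist of the rows of $u$ indexed by $T$. Then $\dim V_J=N\dim(\Ker A)_T$. Positions of the two classes belong to $J$ with probabilities $\mu$ and $0$.
\item Let $J$ consist of all of $v$ and of the entries of $u$ in $T\times\overline{T'}$. On $V_J$, each row of $v$ annihilates the square submatrix of $A'$ with columns $T'$. Hence $\dim V_J\le M\dim(\Ker A')_{T'}+N\dim(\Ker A)_T$. The two probabilities are $\mu(1-\mu')$ and $1$.
\end{itemize}
By Lemma~\ref{lemma:regular}(iv), $\Esp\dim V_J$ is an arbitrarily small multiple of $n$ for large $m$. If the targets are close enough to $(\mu_0,\mu_0)$, the same is true of $\mu_0n_1-pn$, of $\mu_0^2n_1-n_2$, and of the error made in replacing $\mu,\mu'$ by $\mu_0$ in \eqref{eq:shearer}. So, up to an error of at most $\eta n$, $\log|V|_\ell$ is bounded by each of
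\begin{align*}
(n_1-pn)h_1+n_2h_2&=q(n_1h_1+n_2h_2)-pn_2(h_1-h_2),\\
qnh_1&=q(n_1h_1+n_2h_2)-qn_2(h_2-h_1).
\end{align*}
Use the first when $h_1\ge h_2$ and the second otherwise.

\medskip
{\bf Property (e).}
It suffices to treat one summand. Rows of $H$ are indexed by the cells of an $M\times N$ array, and $H^\top y=(A^\top y,\,yA'^\top)$. Call $y$ \emph{admissible} if $H^\top y$ is supported in $T$. Then $\dim(V^\perp)_T$ is at most the number of cells that lie in the support of some admissible $y$. Admissibility imposes one condition on each column of $y$, through class 1, and one on each row of $y$, through class 2. These $N+M$ conditions involve disjoint sets of positions, hence independent parts of $T$.

Two cells of a column are neighbours if the corresponding rows of $A$ intersect. Two cells of a row are neighbours if the corresponding columns of $A'$ intersect. A cell has at most $m^2$ neighbours in each direction. A \emph{vertical cluster} is a non-empty connected set of at most $M/w^5$ cells of one column whose indicator satisfies the condition of that column. A \emph{horizontal cluster} is defined likewise in a row, with at most $N/w'^5$ cells.

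By Lemma~\ref{lemma:regular}(i), for large $m$, a given cell lies in a vertical cluster of size at least two with probability at most
$$\sum_{s\ge2}(em^2)^{s-1}\zeta_1^{(w-4)s}\le6m^2\zeta_1^{2w-8}.$$
It lies in some vertical cluster with probability at most $2\zeta_1^w$. For horizontal clusters the bounds are $6m^2\zeta_2^{2a'-8}$ and $2\zeta_2^{a'}$.

We now discard two events of probability $2^{-\Omega(N)}$, uniformly in $\zeta_1,\zeta_2$. By Lemma~\ref{lemma:regular}(iii), we may assume that no vector of weight more than $M/w^5$ satisfies the condition of any column. The connected components of each column of an admissible $y$ are then vertical clusters, since different components have disjoint images. Next, the cells of a given row lie in vertical clusters independently, each with probability at most $2\zeta_0^w\le m^{-5}/2$. By Hoeffding's inequality we may assume that every row has at most $N/m^5$ such cells. The components of each row of an admissible $y$ are then horizontal clusters.

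Consider a cell in the support of an admissible $y$. If both its components are singletons, the corresponding row of $H$ is supported in $T$. This event has probability $\omega=\zeta_1^w\zeta_2^{a'}$. If its vertical component is larger, then the cell lies in a vertical cluster of size at least two, and both the cell and one of its vertical neighbours lie in horizontal clusters. By independence this has probability at most
$$6m^2\zeta_1^{2w-8}\cdot m^2\cdot(2\zeta_2^{a'})^2=24m^4\zeta_1^{-8}\omega^2.$$
The remaining case similarly has probability at most $24m^4\zeta_2^{-8}\omega^2$. Summing over the cells gives (e). \qed

\begin{thebibliography}{99}

\bibitem{BM06}
L.~Bazzi and S.~Mitter.
Some randomized code constructions from group actions.
{\em IEEE Trans. Inform. Theory}, 52:3210--3219, 2006.

\bibitem{BDS97}
C.~H. Bennett, D.~P. DiVincenzo, and J.~A. Smolin.
Capacities of quantum erasure channels.
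{\em Phys. Rev. Lett.}, 78:3217--3220, 1997.

\bibitem{BKLM02}
D.~Burshtein, M.~Krivelevich, S.~Litsyn, and G.~Miller.
Upper bounds on the rate of LDPC codes.
{\em IEEE Trans. Inform. Theory}, 48:2437--2449, 2002.

\bibitem{DZ13}
N.~Delfosse and G.~Z\'emor.
Upper bounds on the rate of low density stabilizer codes for the quantum erasure channel.
{\em Quantum Inf. Comput.}, 13:793--826, 2013. arXiv:1205.7036.

\bibitem{DZ14}
N.~Delfosse and G.~Z\'emor.
A homological upper bound on critical probabilities for hyperbolic percolation.
arXiv:1408.4031, 2014.

\bibitem{GZ08}
P.~Gaborit and G.~Z\'emor.
Asymptotic improvement of the Gilbert--Varshamov bound for linear codes.
{\em IEEE Trans. Inform. Theory}, 54:3865--3872, 2008.

\bibitem{Ga63}
R.~G. Gallager.
{\em Low-Density Parity-Check Codes}. MIT Press, 1963.

\bibitem{Gr99}
G.~Grimmett.
{\em Percolation}. Springer, second edition, 1999.

\bibitem{HSS21}
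J.~H\k{a}z{\l}a, A.~Samorodnitsky, and O.~Sberlo.
On codes decoding a constant fraction of errors on the BSC.
In {\em Proc. STOC}, 2021.

\bibitem{KP13}
A.~A. Kovalev and L.~P. Pryadko.
Fault tolerance of quantum low-density parity check codes with sublinear distance scaling.
{\em Phys. Rev. A}, 87:020304, 2013.

\bibitem{LST17}
S.~Lloyd, P.~Shor, and K.~Thompson.
polylog-LDPC capacity achieving codes for the noisy quantum erasure channel.
arXiv:1703.00382, 2017.

\bibitem{MGP26}
A.~Mandal, M.~G\"okduman, and H.~D. Pfister.
Area theorems for quantum error correction.
arXiv:2610.22710, 2026.

\bibitem{Mc84}
B.~D. McKay.
Asymptotics for 0-1 matrices with prescribed line sums.
In {\em Enumeration and Design}, pages 225--238. Academic Press, 1984.

\bibitem{MSTW26}
T.~Mittal, S.~Srivastava, M.~Tulsiani, and M.~Wootters.
Random quantum LDPC codes approaching the Gilbert--Varshamov bound.
arXiv:2610.02648, 2026.

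\bibitem{PS03}
H.~D. Pfister and P.~H. Siegel.
The serial concatenation of rate-1 codes through uniform random interleavers.
{\em IEEE Trans. Inform. Theory}, 49:1425--1438, 2003.

\bibitem{PSZ26}
H.~D. Pfister, O.~Sprumont, and G.~Z\'emor.
Classical tensor codes and quantum Tanner codes achieve capacity on erasure channels.
arXiv:2611.14087, 2026.

\bibitem{RU08}
T.~Richardson and R.~Urbanke.
{\em Modern Coding Theory}. Cambridge University Press, 2008.

\bibitem{Sa20}
A.~Samorodnitsky.
An upper bound on $\ell_q$ norms of noisy functions.
{\em IEEE Trans. Inform. Theory}, 66:742--748, 2020.

\bibitem{Th83}
C.~Thommesen.
The existence of binary linear concatenated codes with Reed--Solomon outer codes which asymptotically meet the Gilbert--Varshamov bound.
{\em IEEE Trans. Inform. Theory}, 29:850--853, 1983.

\bibitem{TZ14}
J.-P. Tillich and G.~Z\'emor.
Quantum LDPC codes with positive rate and minimum distance proportional to the square root of the blocklength.
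{\em IEEE Trans. Inform. Theory}, 60:1193--1202, 2014.

\bibitem{WLLKG26}
L.~Wang, A.~Z. Liu, R.~Li, A.~Kubica, and S.~Gu.
Check-weight-constrained quantum codes: Bounds and examples.
arXiv:2601.15446, 2026.

\bibitem{WHHLL26}
F.~Wei, Z.~Han, A.~Y. He, Z.~Li, and Z.-W. Liu.
Theory of low-weight quantum codes.
arXiv:2601.19848, 2026.

\end{thebibliography}

\end{document}
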